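\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\sing}{\mathrm{sing}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ad}{Ad}

\begin{document}
\title{On the ergodicity of Langevin dynamics\\ with fully projected noise}
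\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Langevin dynamics whose noise is entirely orthogonal to the orbits of a
compact symmetry group, a model of stochastic gradient descent proposed by Menon,
Stromme and Vacher. Although neither the drift nor the noise points along the
orbits, we show that the dynamics forgets its initialization. For every closed
subgroup of $O(d)$ and every dissipative invariant loss $f$, the reversible
solution has a spectral gap, and converges from non-invariant initial conditions
to the density proportional to $e^{-f/T}$ divided by the orbit volume. We also
find the exact exponential order of the relaxation time as $T\to0$: it is the
critical depth of $f$ computed along horizontal paths. Both results follow from a
theorem which needs no bracket condition: an invariant domain satisfies a
Poincar\'e inequality for the projected gradient if and only if it is
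horizontally connected.
\end{abstract}

\section{Introduction}

When a model has a symmetry, a whole orbit of parameters describes the same
predictor, and training never receives a signal to move within that orbit. Every
stochastic gradient is orthogonal to it. One might therefore expect noisy
training to remember forever where on the orbit it began, and to have no
equilibrium independent of its initialization. In this work we settle this
question, for all compact symmetry groups, in a continuous-time model of
stochastic gradient descent (SGD).

\paragraph*{Fully projected noise.}
Let $G\subset O(d)$ be a closed group which leaves a loss $f\colon\R^d\to\R$
invariant. Write $\mc O_x$ for the orbit of $x$ and $P_x$ for the orthogonal
projection onto its normal space. We consider
\begin{equation}\label{eqn:sde}
dX_t=-\nabla f(X_t)\,dt+\sqrt{2T}\,P_{X_t}\,dB_t .
\end{equation}
Menon, Stromme and Vacher~\cite{MSV} analyzed versions of~\eqref{eqn:sde} whose
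noise is isotropic near the singular orbits. For $G$-invariant initial laws, they
proved that damping the noise along the orbits is equivalent to adding a drift
proportional to $-\nabla\log\vol\mc O_x$. On this basis they suggested
that~\eqref{eqn:sde} has the stationary distribution
\begin{equation}\label{eqn:mu}
\mu_T(dx)=\frac{1}{Z_T}\,\frac{e^{-f(x)/T}}{\vol\mc O_x}\,dx ,
\end{equation}
and left the study of~\eqref{eqn:sde} for general groups open.

For $\mu_T$ to describe the outcome of training, it must attract other initial
laws. An invariant initial law is already uniform on each orbit, so it hides the
main difficulty, which is whether the process can spread along the orbits at all.
The generator of~\eqref{eqn:sde} is degenerate everywhere, is discontinuous at
the singular orbits, and can violate H\"ormander's condition at every other
point.

\paragraph*{Main contribution.}
Our main result, Theorem~\ref{thm:main}, is that the Poincar\'e inequality
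$$
\lambda_T\Var_{\mu_T}(u)\leqslant T\int|P\nabla u|^2\,d\mu_T
$$
holds for \emph{all} test functions $u$, with $\lambda_T>0$, for every closed
$G\subset O(d)$. We also compute $\lim_{T\to0}T\log(1/\lambda_T)$ for the best
constant. It is the energy barrier met by paths which stay orthogonal to the
orbits.

The answer depends on whether the orbit space has \emph{walls}, that is, singular
strata of codimension one. Without walls, \eqref{eqn:sde} has a unique solution,
and its relaxation time has the same exponential order as that of ordinary
Langevin dynamics, for every loss. With walls, our results concern the reversible
solution, which is selected by an infinitesimal noise along the orbits, and
relaxation can be exponentially slower. In the factorization $XX^\top$, walls
appear exactly when $X$ has more columns than rows. For polar actions, such as
conjugation of symmetric matrices, we also prove a sharp dimension-free bound on
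$\lambda_T$.

\paragraph*{Organization of the paper.}
Section~\ref{sec:prelim} sets up the geometry and the process.
Section~\ref{sec:main} contains the results and examples, and
Section~\ref{sec:overview} explains the proof. The appendices contain all
remaining details.

\paragraph*{Related work.}
The image of Brownian motion in an orbit space is a classical
topic~\cite{Carne,Le}, recently revisited in~\cite{HIM}. These works,
like~\cite{MSV}, describe the motion of the orbit $\mc O_{X_t}$. Our concern is
the position of $X_t$ within it.

The closest geometric result is Wilking's theorem~\cite{Wilking} that, for a
singular Riemannian foliation of a positively curved manifold, any two points are
joined by a horizontal curve. Our Lemma~\ref{lem:focus} is a Euclidean,
finite-length variant of his decomposition of Jacobi
fields~\cite[Corollary 10]{Wilking}, and the idea that stabilizers along a
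geodesic span the Lie algebra appears in~\cite[Remark 11]{Wilking}. Connectivity
does not by itself give ergodicity, because the connecting curves may turn at
singular orbits that the diffusion never visits.

Poincar\'e inequalities under H\"ormander's condition are due to
Jerison~\cite{Jerison}, and sharp eigenvalue bounds are known for foliations with
totally geodesic leaves~\cite{BKW}. For bundles over closed manifolds, the
spectrum has been related to holonomy in~\cite{BBC,CL,Tate}. In particular,
Ceki\'c and Lefeuvre~\cite{CL} study horizontal Laplacians without a bracket
condition by decomposing into irreducible representations, as we do. These
settings have no singular orbits, whereas a nontrivial linear action of a
connected group always has some.

The low temperature asymptotics of the gap for isotropic noise go back to Holley,
Kusuoka and Stroock~\cite{HKS}, whose scheme we follow in passing from local
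inequalities to a barrier formula. Annealing with hypoelliptic noise on Lie
groups is studied in~\cite{BHT}. Finally, Marcotte, Gribonval and
Peyr\'e~\cite{MGP} count the local conservation laws of gradient flows using Lie
brackets. The conservation laws below are global on a domain, and feel the
singular orbits as well as the brackets.

\paragraph*{Notation.}
We write $\g$ for the Lie algebra of $G$, $G_x$ for the stabilizer of $x$, and
$\g_x=\{A\in\g\colon Ax=0\}$. The vertical space is $V_x=\g x$, the horizontal
space is $N_x=V_x^\perp$, and $Q_x=I-P_x$. The symbol $|\cdot|$ denotes the
Euclidean or Frobenius norm, and $\mc L(X)$ is the law of $X$. Positive constants
$c,C$ may change from line to line.

\section{Preliminaries}\label{sec:prelim}

This section gathers the geometry and stochastic analysis that we need. Its
proofs are in Appendix~\ref{app:prelim}.

\subsection{Assumptions and background on group actions}

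\begin{assumption}[Invariant dissipative loss]\label{assum}
The group $G\subset O(d)$ is closed, $f$ is smooth and $G$-invariant, and
$\langle\nabla f(x),x\rangle\geqslant a|x|^2-b$ for some $a,b>0$.
\end{assumption}

Replacing $G$ by its identity component changes neither $P$ nor $\mu_T$, so
\emph{we take $G$ connected from now on}. Fix an $\Ad$-invariant inner product on
$\g$ and an orthonormal basis $(E_l)$.

Let $m$ be the largest orbit dimension and $k=d-m$. A point is \emph{regular} if
$\dim V_x=m$ and \emph{singular} otherwise. We use three standard
facts~\cite[Chapter IV]{Bredon}. The singular set $\R^d_\sing$ is algebraic, of
codimension at least two. The \emph{principal} points, whose stabilizers are
minimal and mutually conjugate, form an open subset of $\R^d_\reg$ of full
measure. The stabilizer of a principal point $x$ fixes $N_x$ pointwise.

Let $s_1,\dots,s_m$ be the $m$ largest eigenvalues of
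$I_x=\sum_l(E_lx)(E_lx)^\top$. The remaining eigenvalues vanish, so
\begin{equation}\label{eqn:poly}
p(x):=\prod_{i=1}^m s_i\qquad\text{and}\qquad p(x)P_x=\prod_{i=1}^m(s_iI-I_x)
\end{equation}
are polynomials in $x$, and $\R^d_\reg=\{p>0\}$. At principal points
$\vol\mc O_x=c_G\sqrt{p(x)}$, with the constant $c_G=\vol(G/G_x)$.

A piecewise $C^1$ path $\gamma$ is \emph{horizontal} if
$\dot\gamma(t)\in N_{\gamma(t)}$. It may pass through singular points.

\begin{lemma}[Horizontal lines]\label{lem:basic}
Let $x\in\R^d$ and $v\in N_x$.
\begin{enumerate}
\item[(i)] We have $x\in N_x$ and $x\in N_v$, the line $t\mapsto x+tv$ is
horizontal, and $\langle Av,A'x\rangle=\langle A'v,Ax\rangle$ for all
$A,A'\in\g$.
\item[(ii)] If $x$ is regular, then $\g_x\subset\g_v$.
\item[(iii)] For every $z$, any point of $\mc O_z$ nearest to $x$ lies in $N_x$.
\end{enumerate}
\end{lemma}

\subsection{Inverse orbit volume and horizontal segments}

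Put $\nu(dx)=dx/\vol\mc O_x$. On pairs $(x,v)$ with $x$ regular and $v\in N_x$,
let $\Lambda(dx,dv)=\nu(dx)\,dv$, where $dv$ is Lebesgue measure on $N_x$. Such a
pair is a \emph{segment in} an open set $\Omega$ if $[x,x+v]\subset\Omega$. The
phrase ``almost every segment'' refers to $\Lambda$. The next result says that
$\Lambda$ is a Liouville measure for horizontal lines, including those that cross
singular orbits.

\begin{prop}[Properties of the inverse orbit volume]\label{prop:measure}\
\begin{enumerate}
\item[(i)] If $x$ is principal, $0<r\leqslant\infty$, and $\varphi\geqslant0$ is
Borel and invariant, then
$$\int_{\dist(\cdot,\mc O_x)<r}\varphi\,d\nu\leqslant
\int_{v\in N_x,\,|v|<r}\varphi(x+v)\,dv .$$
In particular $\nu(B(0,R))\leqslant CR^k$.
\item[(ii)] For each $t\in\R$, the map $(x,v)\mapsto(x+tv,v)$ preserves
$\Lambda$.
\item[(iii)] For every $\xi\in C_c^\infty(\R^d;\R^d)$, we have
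$\int\tr(P\nabla\xi)\,d\nu=0$.
\item[(iv)] Let $u$ be a smooth vector-valued map on an open set $\Omega$.
Integrating over the segments in $\Omega$ with $|v|\leqslant R$,
$$\int\sup_{0\leqslant t\leqslant1}|u(x+tv)-u(x)|^2\,d\Lambda\leqslant
C_{k,R}\int_\Omega|P\nabla u|^2\,d\nu .$$
\end{enumerate}
\end{prop}

\subsection{The reversible solution and its spectral gap}

By Assumption~\ref{assum} and Proposition~\ref{prop:measure}(i), $\mu_T$ is a
probability measure with all moments finite. Let
$Lu=T\tr(P\nabla^2u)-\langle\nabla f,\nabla u\rangle$. Since
$P\nabla f=\nabla f$, Proposition~\ref{prop:measure}(iii) with
$\xi=we^{-f/T}\nabla u$ gives
$$
-\int wLu\,d\mu_T=T\int\langle P\nabla u,P\nabla w\rangle\,d\mu_T=:\mc E(u,w),
\qquad u,w\in C_c^\infty(\R^d).
$$
Thus $\mc E$ is closable, and its closure is a regular, strongly local Dirichlet
form. By cutoff and mollification its domain contains all Lipschitz functions,
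and in particular the constants. It therefore defines a conservative
$\mu_T$-symmetric diffusion~\cite[Theorem 7.2.2]{FOT}, whose semigroup we write
$e^{tL}$. From any absolutely continuous initial law, this diffusion solves the
martingale problem for $L$, so it is a weak solution of~\eqref{eqn:sde}. We call
it the \emph{reversible solution}. Its \emph{spectral gap} is
$$
\lambda_T=\inf\big\{\mc E(u,u)\colon u\in C_c^\infty(\R^d),\
\Var_{\mu_T}(u)=1\big\}.
$$

Solutions of~\eqref{eqn:sde} are unique until they reach a singular orbit, but
need not be afterwards (Example~\ref{ex:radial}). The reversible solution is the
one selected by vanishing tangential noise. Indeed, the elliptic forms
$\mc E(u,u)+\eps\int|Q\nabla u|^2d\mu_T$ decrease to $\mc E$ as
$\eps\downarrow0$, so their semigroups converge strongly to $e^{tL}$, by monotone
convergence of forms~\cite{Simon}.

\section{Main result}\label{sec:main}

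\subsection{Main result and consequences}

Define the horizontal communication height and the \emph{horizontal critical
depth} by
$$
H(x,y)=\inf_\gamma\max_tf(\gamma(t)),\qquad
D_G(f)=\sup_{x,y}\big\{H(x,y)-f(x)-f(y)\big\}+\min f,
$$
where $\gamma$ ranges over horizontal paths from $x$ to $y$. Rays from the origin
are horizontal, and $f$ increases along them outside a ball, so
$0\leqslant D_G(f)<\infty$. Allowing all paths gives the classical critical depth
$D(f)\leqslant D_G(f)$, which governs ordinary Langevin dynamics.

\begin{theorem}[Main result]\label{thm:main}
Suppose Assumption~\ref{assum} holds. Then $\lambda_T>0$ for every $T>0$, and
$$
\lim_{T\to0}T\log\frac1{\lambda_T}=D_G(f).
$$
\end{theorem}

Three points deserve comment. First, there is no condition on the action: the
horizontal spaces may be bracket generating, integrable, or anything in between.
Second, there is no condition on the critical points of $f$, which may be
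degenerate or lie on singular orbits. Third, the paths defining $D_G(f)$ may turn
at any singular point, including the origin, even when the diffusion almost
surely avoids it. Part of the theorem is that such paths give no shortcut which
the diffusion cannot imitate.

\begin{corollary}[The initialization is forgotten]\label{cor:conv}
Suppose Assumption~\ref{assum} holds.
\begin{enumerate}
\item[(i)] From any absolutely continuous initial law, the reversible solution
converges to $\mu_T$ in total variation, and
$\chi^2(\mc L(X_t)\|\mu_T)\leqslant e^{-2\lambda_Tt}\chi^2(\mc L(X_0)\|\mu_T)$.
\item[(ii)] Let $x$ be regular. The reversible solutions started from $\mu_T$
conditioned on $B(x,1/n)$ are tight, and each limit point is a weak solution
of~\eqref{eqn:sde} with $X_0=x$. For $u\in C_c^\infty(\R^d)$, it satisfies
$|\E u(X_t)-\int u\,d\mu_T|\leqslant C_{x,u}e^{-\lambda_Tt}$.
\end{enumerate}
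\end{corollary}

\subsection{Two classes of actions, and examples}

The orbit space $\R^d/G$ is a semialgebraic set of dimension $k$. We call the
action \emph{wall-free} if $\R^d_\sing/G$ has dimension at most $k-2$. This holds
whenever the orbit space has no boundary, which is the typical case. For example,
a compact connected simple group has only finitely many representations without
trivial summands whose orbit space has a boundary~\cite[Theorem 1.2]{GKW}.

\begin{theorem}[Wall-free actions]\label{thm:wallfree}
Suppose Assumption~\ref{assum} holds and the action is wall-free. Then
$D_G(f)=D(f)$. Moreover, from each regular point~\eqref{eqn:sde} has a unique
strong solution, this solution stays in $\R^d_\reg$, and $\mu_T$ is its only
stationary distribution on $\R^d_\reg$.
\end{theorem}

For these actions, removing all noise along the orbits costs nothing at the
exponential scale. At the other extreme are the \emph{polar} actions, for which
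some linear subspace $\Sigma$, called a section, meets every orbit and always
does so orthogonally. Here the horizontal spaces are integrable, and all mixing
along the orbits happens at the walls.

\begin{theorem}[Polar actions]\label{thm:polar}
Suppose Assumption~\ref{assum} holds and the action is polar with section
$\Sigma$. Then $\lambda_T$ is at least the spectral gap $\lambda_T^\Sigma$ of
ordinary Langevin dynamics on $\Sigma$ with potential $f|_\Sigma$ and temperature
$T$. In particular, if $f|_\Sigma$ is $\kappa$-strongly convex then
$\lambda_T\geqslant\kappa$, with equality for $f=\kappa|x|^2/2$.
\end{theorem}

We now revisit the three examples of~\cite{MSV}. The computations are in
Appendix~\ref{app:examples}.

\begin{example}[Radial symmetries]\label{ex:radial}
Let $G=SO(d)$ with $d\geqslant2$. Horizontal paths move along rays and can change
ray only at the origin. One weak solution of~\eqref{eqn:sde} stays on its initial
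line forever. The reversible solution instead behaves like Walsh's Brownian
motion~\cite{BPY}. For $f=(|x|^2-1)^2$ we have $D(f)=0$ and $D_G(f)=1$.
\end{example}

\begin{example}[Projection onto eigenvalues]\label{ex:eig}
Let $SO(n)$ act on symmetric matrices by conjugation, and let
$f(X)=\tr\varphi(X)$. The noise and the drift act on the eigenvalues alone. Under
$\mu_T$ the eigenvalues are independent and the eigenvectors are Haar
distributed. For every $n$, the gap of the whole matrix process, eigenvectors
included, \emph{equals} that of one-dimensional Langevin dynamics with potential
$\varphi$.
\end{example}

\begin{example}[Bures--Wasserstein case]\label{ex:bw}
Let $SO(r)$ act on $X\in\R^{n\times r}$ by right multiplication. If
$r\leqslant n$, which includes the square case of~\cite{MSV}, the action is
wall-free. If $r>n$, take $f(X)=\frac14|XX^\top-M|^2$, where $M$ is positive
definite with least eigenvalue $\sigma$. Then
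$$
D(f)=0,\qquad D_G(f)=\sigma^2/4 .
$$
So a wide factorization has relaxation time $e^{(\sigma^2/4+o(1))/T}$, although
all sublevel sets of its loss are connected. The slow variable is the row space
of $X$. This example also shows that Theorem~\ref{thm:polar} does not extend to
all actions: for $n=2$, $f=|X|^2/2$ and large $r$, we have $\lambda_1<1$.
\end{example}

\section{Proof overview: connectivity implies mixing}\label{sec:overview}

\subsection{A local equivalence and proof approach}

A \emph{domain} is a connected, $G$-invariant, open subset of $\R^d$. A
\emph{conservation law} on a domain is a locally Lipschitz map which is constant
along every horizontal path in it. By Lemma~\ref{lem:basic}(i), a conservation
law is exactly preserved by any SGD step that stays in the domain, whatever the
step size. Theorem~\ref{thm:main} follows by applying the next result to
components of sublevel sets of $f$ (Appendix~\ref{app:main}).

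\begin{theorem}[Connectivity, conservation and mixing]\label{thm:local}
For a domain $\Omega$, the following are equivalent.
\begin{enumerate}
\item[(a)] Any two points of $\Omega$ are joined by a horizontal path in
$\Omega$.
\item[(b)] Every conservation law on $\Omega$ is constant.
\item[(c)] For each compact $K\subset\Omega$ there is a constant $C$ such that,
for all $u\in C^\infty(\Omega)$,
$$
\iint_{K\times K}|u(x)-u(y)|^2\,\nu(dx)\nu(dy)\leqslant
C\int_\Omega|P\nabla u|^2\,d\nu .
$$
\end{enumerate}
\end{theorem}

The equivalence fails for general isometric actions. On a flat circle bundle over
a circle with irrational holonomy, (b) holds but (a) and (c) do not.

The hard implication is from (b) to (c). If (c) fails, there are nearly conserved
functions, but they may oscillate ever faster along the orbits and have no
nonzero limit. We keep only the covariance matrix of their derivatives along
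$\g$, normalized by the Casimir eigenvalue. This matrix lives in a fixed
finite-dimensional space and does have a limit, which plays the role of a
semiclassical defect measure. It remains to turn this limit into a conservation
law.

\subsection{Focusing along a horizontal line}

On $\R^d_\reg$, let $Y_i=Pe_i$, where $(e_i)$ is the standard basis. Define the
curvature $\omega_{ij}(x)\in\g_x^\perp$ by $\omega_{ij}(x)x=Q_x[Y_i,Y_j](x)$, and
put
$$
\h_x=\g_x+\operatorname{span}\{\omega_{ij}(x)\colon1\leqslant i,j\leqslant d\}.
$$
Both $\g_x$ and $\omega_{ij}(x)$ are smooth in $x\in\R^d_\reg$. Differentiating
$\langle Y_j(x),Ax\rangle=0$ along $Y_i$ gives
\begin{equation}\label{eqn:curv}
\langle\omega_{ij}(x)x,Ax\rangle=-2\langle AP_xe_i,P_xe_j\rangle,\qquad A\in\g .
\end{equation}
In particular $\h_{gx}=\Ad_g\h_x$.

The next lemma is the geometric core of the argument. In applications, $\ell(A)$
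is the derivative of a conserved function in the direction $Ax$, and the lemma
says that its gradient can at most double between $x$ and $x+v$.

\begin{lemma}[Focusing]\label{lem:focus}
Let $x$ be regular, $v\in N_x$, and $x_t=x+tv$. Suppose a linear form $\ell$ on
$\g$ vanishes on $\h_{x_t}$ for all small $t\geqslant0$, and on $\g_{x_t}$ for
all $t\in[0,2]$. Let $w\in V_x$ be the vector with $\ell(A)=\langle w,Ax\rangle$.
Then
$$
|\ell(A)|\leqslant2\,|w|\,|A(x+v)|\qquad\text{for all }A\in\g .
$$
\end{lemma}

\begin{proof}
For small $t\geqslant0$ the point $x_t$ is regular, and $\g_{x_t}=\g_x$ by
Lemma~\ref{lem:basic}(ii). So there is a smooth curve $U_t\in\g_x^\perp$ such
that $w_t:=U_tx_t$ satisfies
\begin{equation}\label{eqn:wt}
\ell(A)=\langle w_t,Ax_t\rangle,\qquad A\in\g .
\end{equation}
Since $\ell$ vanishes on $\h_{x_t}$, equation~\eqref{eqn:curv} gives
$P_{x_t}U_tP_{x_t}=0$. Hence $U_tv$ and $\dot w_t=\dot U_tx_t+U_tv$ both lie in
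$V_{x_t}$. Differentiating~\eqref{eqn:wt} and using Lemma~\ref{lem:basic}(i),
$$
\langle\dot w_t,Ax_t\rangle=-\langle U_tx_t,Av\rangle=-\langle U_tv,Ax_t\rangle .
$$
Therefore $\dot w_t=-U_tv$, and $\frac{d}{dt}(tw_t)=U_tx\in V_x$. It follows that
$w_t$, and with it $U_tv$, stays in the \emph{fixed} space $V_x$.

Define $\Theta\colon V_x\to\R^d$ by $\Theta(Ax)=Av$, and let $S=Q_x\Theta$. By
Lemma~\ref{lem:basic}, $\Theta$ is well defined and $S$ is a symmetric operator
on $V_x$. The previous paragraph shows that $w_t=(I+tS)U_tx$,
and~\eqref{eqn:wt} gives $w=(I+tS)w_t$. Write $w=\sum_sz_s$ with $Sz_s=sz_s$,
summing over distinct eigenvalues. For small $t$,
$$
0=P_xU_tv=P_x\Theta(I+tS)^{-2}w=\sum_s(1+ts)^{-2}P_x\Theta z_s .
$$
The functions $(1+ts)^{-2}$ are linearly independent, so $\Theta z_s=sz_s$ for
every $s$.

Suppose $s\leqslant-1/2$, and choose $A$ with $Ax=z_s$. Then $Ax_t=(1+ts)z_s$
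vanishes at $t=-1/s\in(0,2]$, so $|z_s|^2=\ell(A)=0$. Thus only eigenvalues with
$1+s>1/2$ occur in $w$. The result follows from
$\ell(A)=\langle\sum_s(1+s)^{-1}z_s,A(x+v)\rangle$.
\end{proof}

\subsection{The full argument}

The limits we obtain are only measurable, and are conserved only along almost
every segment.

\begin{definition}
Let $\Omega$ be a domain and $W$ a finite-dimensional orthogonal representation
of $G$. A bounded Borel equivariant map $F\colon\Omega\to W$ is \emph{weakly
conserved} if, for almost every segment $(x,v)$ in $\Omega$,
$$
F(x+v)=F(x)\qquad\text{and}\qquad
A\cdot F(x)=0\ \text{ for all }A\in\g_{x+tv},\ t\in[0,1].
$$
A \emph{defect field} is a weakly conserved map $q$ into the symmetric operators
on $\g$, with the conjugation action, such that for almost every segment
$q(x)\neq0$ and $\ker q(x)$ contains $\h_x$ and every $\g_{x+tv}$, $t\in[0,1]$.
\end{definition}

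By Proposition~\ref{prop:measure}(ii), the conditions on segments are unaffected
by changes on a null set. The following three lemmas are proved in
Appendix~\ref{app:local}.

\begin{lemma}[Automatic regularity]\label{lem:reg}
A weakly conserved map agrees almost everywhere with a conservation law.
\end{lemma}

\begin{lemma}[Existence of a defect]\label{lem:defect}
If (a) or (c) fails, then $\Omega$ carries a defect field.
\end{lemma}

\begin{lemma}[From defect to conservation]\label{lem:law}
If $\Omega$ carries a defect field, then it carries a nonconstant conservation
law.
\end{lemma}

Lemma~\ref{lem:reg} rests on Lemma~\ref{lem:focus}, and is the reason that
singular points which almost no segment meets can still be used in (a).
Lemma~\ref{lem:law} uses the polynomial formula~\eqref{eqn:poly} to exclude
irrational holonomy.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Lemmas~\ref{lem:defect} and~\ref{lem:law} show that (b) implies both (a) and (c).
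Clearly (a) implies (b). Finally, a real conservation law $F$ has $P\nabla F=0$
almost everywhere. Mollifying on a partition of unity gives
$u_n\in C^\infty(\Omega)$ with $u_n-F\to0$ and $\nabla(u_n-F)\to0$ in
$L^2(\Omega,\nu)$. So (c) forces $F$ to be constant.
\end{proof}

\section{Discussion}

We have shown that the inverse orbit volume law proposed in~\cite{MSV} is the
equilibrium of the reversible fully projected dynamics for every compact symmetry
group, with no symmetry required of the initialization. The group determines the
time needed to reach this equilibrium as well as the regularizer, and
Example~\ref{ex:bw} shows that the width of a model can change this time
drastically.

Outside the polar case, our lower bound on $\lambda_T$ at fixed temperature comes
from compactness and is not explicit. We do not know whether, for $f=|x|^2/2$,
the gap is bounded below by a constant independent of $G$ and $d$. By
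Example~\ref{ex:bw}, such a constant would be less than one. Non-compact symmetry
groups, and the state-dependent noise covariance of actual SGD, are not covered
by our results.

\appendix

\section{Omitted proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) The first three claims hold because each $A\in\g$ is antisymmetric. For the
last,
$\langle Av,A'x\rangle-\langle A'v,Ax\rangle=\langle v,[A',A]x\rangle=0$.

(ii) If $Ax=0$, then $Av\in N_x$ by (i). Suppose $Av\ne0$. For small $t\neq0$,
the space $V_{x+tv}$ contains $Av$ and $m$ vectors close to a basis of $V_x$. Its
dimension then exceeds $m$, which is impossible.

(iii) A nearest point $y$ has $x-y\in N_y$. Hence $x\in N_y$, and so $y\in N_x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:measure}]
(i) Since $G_x$ fixes $N_x$, the map $(gG_x,v)\mapsto g(x+v)$ is well defined on
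$G/G_x\times N_x$. By Lemma~\ref{lem:basic}(iii), the image of $\{|v|<r\}$ covers
$\{\dist(\cdot,\mc O_x)<r\}$. Let $A_1,\dots,A_m$ be an orthonormal basis of
$\g_x^\perp$. The Jacobian of the map is at most
$|A_1(x+v)\wedge\dots\wedge A_m(x+v)|=\sqrt{p(x+v)}$. Since
$\nu=dx/(c_G\sqrt p)$ and $c_G=\vol(G/G_x)$, the area formula gives the
inequality. For the last claim take $r=\infty$ and $\varphi=1_{B(0,R)}$.

(ii) Let $\mc Z$ be the set of pairs $(x,v)$ of regular points with $v\in N_x$.
It has full $\Lambda$-measure, because $p$ is a nonzero polynomial on $N_x$. It
is a submanifold of $\R^{2d}$ of codimension $m$, preserved by the swap
$(x,v)\mapsto(v,x)$. On $\mc Z$ we have $\g_x=\g_v$, by
Lemma~\ref{lem:basic}(ii).

With $A_i$ as above, the gradients $(-A_iv,A_ix)$ of the functions
$\langle A_ix,v\rangle$ form a basis of the normal space of $\mc Z$. Their Gram
matrix is $\mathsf M_x+\mathsf M_v$, where
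$\mathsf M_y=(\langle A_iy,A_jy\rangle)_{ij}$. Let $\mathsf V$ have columns
$A_iv$. The squared Jacobian of the projection $\mc Z\ni(x,v)\mapsto x$ is
$$
\det\big(I-\mathsf V(\mathsf M_x+\mathsf M_v)^{-1}\mathsf V^\top\big)
=\frac{\det\mathsf M_x}{\det(\mathsf M_x+\mathsf M_v)}
=\frac{p(x)}{\det(\mathsf M_x+\mathsf M_v)} .
$$
By the coarea formula, $\Lambda$ has density
$c_G^{-1}\det(\mathsf M_x+\mathsf M_v)^{-1/2}$ with respect to surface measure on
$\mc Z$. So the swap preserves $\Lambda$. The map $(x,v)\mapsto(x,v+tx)$ also
preserves $\Lambda$, since it translates each $N_x$. Conjugating it by the swap
proves (ii).

(iii) By (ii), $\int_{|v|\leqslant1}\langle\xi(x+tv),v\rangle\,d\Lambda$ does not
depend on $t$. Its derivative at $t=0$ is a positive multiple of
$\int\tr(P\nabla\xi)\,d\nu$.

(iv) Bound the supremum by $\int_0^1|\partial_vu(x+tv)|^2dt$. By (ii), for each
$t$ the resulting integral is at most
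$\int_{x\in\Omega,\,|v|\leqslant R}|\partial_vu(x)|^2d\Lambda
=C_{k,R}\int_\Omega|P\nabla u|^2d\nu$.
\end{proof}

\section{Proof of the local equivalence}\label{app:local}

Throughout this appendix $\Omega$ is a domain, and
$\Omega_\reg=\Omega\cap\R^d_\reg$.

\subsection{Useful facts}

Write $[x]$ for the \emph{class} of $x$, the set of points joined to $x$ by
horizontal paths in $\Omega$. The group $G$ permutes the classes.

\begin{lemma}[Invariant quantities]\label{lem:inv}
Every class meets every orbit in $\Omega$. The inequality in
Theorem~\ref{thm:local}(c) always holds for invariant $u$.
\end{lemma}

\begin{proof}
If $B(y,r)\subset\Omega$, then by Lemma~\ref{lem:basic} every orbit meeting this
ball meets $N_y\cap B(y,r)\subset[y]$. So the sets $G[x]$ are open. They
partition the connected set $\Omega$, which proves the first claim.

Let $B(y,3r)\subset\Omega$ and $\mc U=\{\dist(\cdot,\mc O_y)<r\}$. For principal
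$x\in\mc U$ and invariant $u$, Proposition~\ref{prop:measure}(i) gives
$$
\int_{\mc U}|u(z)-u(x)|^2\,\nu(dz)\leqslant
\int_{v\in N_x,\,|v|<2r}|u(x+v)-u(x)|^2\,dv .
$$
Integrating in $x$ and using Proposition~\ref{prop:measure}(iv) proves the
inequality with $\mc U$ in place of $K$. Now cover $K$ by finitely many such sets
with connected union, and compare the averages of $u$ on overlapping sets.
\end{proof}

Let $\rho$ be an irreducible unitary representation of $G$. A vector-valued map
$u$ has \emph{type} $\rho$ if $u(gx)=\rho(g)u(x)$. Its derivative in the
direction $Ax$ is then $\rho(A)u(x)$, and in particular
\begin{equation}\label{eqn:stab}
\rho(A)u(y)=0\qquad\text{for }A\in\g_y .
\end{equation}
For a scalar function $u$, the columns of
$u_\rho(x)=\int_Gu(g^{-1}x)\rho(g)\,dg$ have type $\rho$. For any invariant
measure $\pi$, Plancherel's formula on $G$ gives
\begin{equation}\label{eqn:PW}
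\int u^2d\pi=\sum_\rho\dim\rho\int|u_\rho|^2d\pi,\qquad
\int|P\nabla u|^2d\pi=\sum_\rho\dim\rho\int|P\nabla u_\rho|^2d\pi .
\end{equation}
By Schur's lemma there is a constant $c_\rho\geqslant0$ such that
\begin{equation}\label{eqn:casimir}
\sum_l|\rho(E_l)z|^2=c_\rho^2|z|^2\qquad\text{for all }z .
\end{equation}
The numbers $c_\rho^2$ are the eigenvalues of the Laplacian of the connected
group $G$. Hence $c_\rho$ is bounded away from zero over nontrivial $\rho$.

\subsection{Proof of Lemma~\ref{lem:reg}}

\emph{Smoothness at regular points.} Let $F$ be weakly conserved and
$\xi\in C_c^\infty(\Omega_\reg;\R^d)$. For small $t>0$, conservation and
Proposition~\ref{prop:measure}(ii) give
$$
\int_{|v|\leqslant1}F(x)\langle\xi(x+tv),v\rangle\,d\Lambda
=\int_{|v|\leqslant1}F(x)\langle\xi(x),v\rangle\,d\Lambda .
$$
Differentiating at $t=0$ yields $\int F\tr(P\nabla\xi)\,d\nu=0$. In view of
Proposition~\ref{prop:measure}(iii), this says that $P\nabla F=0$ on
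$\Omega_\reg$ in the sense of distributions. By equivariance, the derivative of
$F$ along $Ax$ is $A\cdot F$. So $\nabla F$ is a linear function of $F$ with
smooth coefficients, and by bootstrapping $F$ has a smooth version on
$\Omega_\reg$. This version is annihilated by $Y_i$ and $[Y_i,Y_j]$. Therefore
$A\cdot F(x)=0$ for all $A\in\h_x$.

\emph{A gradient bound up to the singular set.} Let $B(z,3r)\subset\Omega$.
Choose a regular $x\in B(z,r/2)$ at which the conditions of weak conservation
hold for almost every $v\in N_x$ with $|v|<2r$. For a unit vector $\eta\in W$,
let $\ell(A)=\langle\eta,A\cdot F(x)\rangle$. The hypotheses of
Lemma~\ref{lem:focus} hold for almost every $v$ with $|v|<r$, and
$|w|\leqslant\|\nabla F(x)\|$ in operator norm. Since $F(x+v)=F(x)$, we obtain
$$
|A\cdot F(x+v)|\leqslant2\|\nabla F(x)\|\,|A(x+v)|,\qquad A\in\g .
$$
That is, $\|\nabla F(x+v)\|\leqslant2\|\nabla F(x)\|$. By continuity this holds
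whenever $|v|<r$ and $x+v$ is regular. By Lemma~\ref{lem:basic}(iii) and
equivariance, the same bound holds at every regular point of $B(z,r/2)$. The
singular set has codimension at least two, so almost every pair of points in this
ball is joined by a straight segment avoiding it. Hence $F$ extends to a locally
Lipschitz map on $\Omega$.

\emph{Conservation along all paths.} By continuity, $F(x+v)=F(x)$ for every
segment in $\Omega$. Let $B(y,r)\subset\Omega$, with $y$ possibly singular. If
$x\in N_y\cap B(y,r)$ is regular, then $(x,y-x)$ is a segment, so $F(x)=F(y)$.
Regular points are dense in $N_y$, because $p$ does not vanish identically on
$N_y$ by Lemma~\ref{lem:basic}(iii). So $F$ is constant on $N_y\cap B(y,r)$. Along
a $C^1$ horizontal path, the Lipschitz bound now gives
$F(\gamma(t+s))=F(\gamma(t)+s\dot\gamma(t))+o(s)=F(\gamma(t))+o(s)$. Thus
$F\circ\gamma$ is constant.\qed

\subsection{Proof of Lemma~\ref{lem:defect}}

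\emph{Suppose (a) fails.} Let $\Gamma_x\subset G$ be the stabilizer of the class
$[x]$, and let $\mathfrak l_x$ be the span of those $A\in\g$ with
$\exp(\R A)\subset\Gamma_x$. If $\mathfrak l_x=\g$, then $\Gamma_x=G$, and
Lemma~\ref{lem:inv} gives $[x]=\Omega$. So the orthogonal projection $q(x)$ onto
$\mathfrak l_x^\perp$ is never zero. It is equivariant and constant on classes.
It is Borel, since near $\mc O_x$ its graph is the $\sigma$-compact set
$\{(gy,g\cdot q(x))\colon g\in G,\ y\in N_x\cap B(x,r)\}$. For $y\in[x]$ we have
$G_y\subset\Gamma_x$, so $G_y$ fixes $q(x)$ and $\g_y\subset\ker q(x)$.

It remains to show that $\h_x\subset\mathfrak l_x$ almost everywhere. The fields
$Y_i$ are rational. So the span of these fields and their iterated brackets has
maximal dimension on an open invariant set of full measure, where it is an
involutive distribution. By Chow's theorem, each of its leaves in $\Omega$ lies
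in a single class. For $x$ in this set and $A\in\h_x$, we have
$A\in\h_{e^{tA}x}$ for all $t$. The curve $e^{tA}x$ is then tangent to the
distribution, so it stays in $[x]$. Hence $A\in\mathfrak l_x$.

\emph{Suppose (c) fails} for some $K$, which we may enlarge to be invariant and
of positive measure. By Lemma~\ref{lem:inv} and~\eqref{eqn:PW}, there are
nontrivial $\rho_n$ and smooth maps $u_n$ of type $\rho_n$ with
$$
\int_K|u_n|^2d\nu=\nu(K),\qquad\eps_n^2:=\int_\Omega|P\nabla u_n|^2d\nu\to0 .
$$
Apply Lemma~\ref{lem:inv} to $(|u_n|^2+\delta)^{1/2}$ and let $\delta\to0$. This
shows that $|u_n|\to1$ in $L^2_{\mathrm{loc}}(\Omega,\nu)$. Put
$\hat\rho_n=\rho_n/c_{\rho_n}$ on $\g$, and define positive semidefinite
operators $q_n(x)$ by
$$
\langle q_n(x)A,A'\rangle=
\operatorname{Re}\langle\hat\rho_n(A)u_n(x),\hat\rho_n(A')u_n(x)\rangle .
$$
The map $q_n$ is equivariant. By~\eqref{eqn:casimir} we have
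$\|\hat\rho_n(A)\|\leqslant|A|$, $\tr q_n=|u_n|^2$, and
\begin{equation}\label{eqn:qn}
|q_n(x)-q_n(y)|\leqslant(|u_n(x)|+|u_n(y)|)\,|u_n(x)-u_n(y)| .
\end{equation}
Thus $|P\nabla q_n|\leqslant2|u_n||P\nabla u_n|$. All the $q_n$ take values in
the same representation, so $|Q\nabla q_n|\leqslant C|q_n|$ on compact subsets of
$\Omega_\reg$, uniformly in $n$. Hence $(q_n)$ is bounded in
$W^{1,1}_{\mathrm{loc}}(\Omega_\reg)$. By Rellich's theorem, a subsequence
converges almost everywhere to a limit of trace one. Let $q$ be this limit on the
invariant set where it exists and has trace one, and let $q=0$ elsewhere.

By Proposition~\ref{prop:measure}(iv), along a further subsequence
$\sup_t|u_n(x+tv)-u_n(x)|\to0$ for almost every segment. By~\eqref{eqn:qn}, for
almost every segment we get $q_n(y)\to q(x)$ at \emph{every} $y\in[x,x+v]$. Each
$q_n(y)$ is fixed by $G_y$, and vanishes on $\g_y$ by~\eqref{eqn:stab}. So $q$ is
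weakly conserved, and $\g_y\subset\ker q(x)$.

Finally we treat the curvature. On $\Omega_\reg$,
$$
\rho_n(\omega_{ij})u_n=Y_iY_ju_n-Y_jY_iu_n-(P[Y_i,Y_j])u_n .
$$
Let $\chi\in C_c^\infty(\Omega_\reg)$. Pair this identity in $L^2(\nu)$ with
$\chi^2\hat\rho_n(\omega_{ij})u_n$, and integrate by parts once in each of the
first two terms. The test function and its horizontal derivatives are bounded in
$L^2(\nu)$ uniformly in $n$, and the other factor in each term is a horizontal
derivative of $u_n$. Therefore
$$
c_{\rho_n}\int\chi^2\langle q_n\omega_{ij},\omega_{ij}\rangle\,d\nu
\leqslant C\eps_n .
$$
Since $c_{\rho_n}$ is bounded below, Fatou's lemma gives $q\,\omega_{ij}=0$
almost everywhere. So $q$ is a defect field.\qed

\subsection{Proof of Lemma~\ref{lem:law}}

If the defect field $q$ is not almost everywhere constant, apply
Lemma~\ref{lem:reg}. Otherwise its value is $\Ad$-invariant, and $\n=\ker q$ is a
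proper ideal of $\g$. By continuity, $\h_x\subset\n$ for all $x\in\Omega_\reg$.

\emph{A closed subgroup and a foliation.} The ideal $\n$ is the sum of some
simple ideals and a subspace of the center. Replace that subspace by its largest
subspace which is tangent to a closed subtorus. The result is the Lie algebra of
a closed connected normal subgroup $G'$. It contains every closed connected
subgroup with Lie algebra in $\n$, because such a subgroup projects to a closed
subtorus of $G/[G,G]$. So for almost every segment, $G'$ contains the identity
component of each $G_{x+tv}$, $t\in[0,1]$.

Consider the distribution $\mc D_x=N_x\oplus\n x$ on $\Omega_\reg$. Since
$\g_x\subset\n$, it has constant codimension $\dim\g-\dim\n>0$. It is involutive:
brackets of horizontal fields lie in $N_x+\h_xx$, the fields $Ax$ preserve the
horizontal distribution, and $\n$ is a subalgebra.

\emph{The leaves lie in algebraic sets.} A \emph{chain} is a sequence
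$y_0,\dots,y_n$ of points of $\R^d_\reg$ with $y_i\in N_{y_{i-1}}$. It need not
stay in $\Omega$. For regular $x$, let $\mc R(x)$ be the set of all $gy_n$, where
$g\in G'$ and $y_n$ ends a chain starting at $x$. These sets partition
$\R^d_\reg$, and $\mc R(gx)=g\mc R(x)$ for $g\in G$. By
Lemma~\ref{lem:basic}(iii) they are all translates of one another. We claim that
a nonzero polynomial vanishes on $\mc R(x_0)$, for a fixed $x_0\in\Omega_\reg$.

Define $\Phi_n\colon G'\times(\R^d)^n\to\R^d$ by
$$
\Phi_n(g,z_1,\dots,z_n)=gx_n,\qquad x_i=p(x_{i-1})P_{x_{i-1}}z_i .
$$
By~\eqref{eqn:poly} this map is polynomial. The images of the $\Phi_n$ cover
$\mc R(x_0)$, and they increase with $n$, as one sees by taking
$z_1=x_0/p(x_0)$. Suppose $g$ is near the identity and every $z_i$ is near
$x_0/p(x_0)$. Then $x_0,\dots,x_n$ are the vertices of a short horizontal
polygon, so $gx_n$ lies in the local leaf of $\mc D$ through $x_0$. Thus $\Phi_n$
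has rank less than $d$ on an open set, and hence everywhere by analyticity.

By Sard's theorem the image of $\Phi_n$ is null. It is semialgebraic, since
compact linear groups are algebraic, so it lies in a proper algebraic
set~\cite[Section 2.8]{BCR}. The ideal $\mc I_n$ of polynomials vanishing on it
is therefore nonzero. This ideal is prime, because analytic functions on a
connected manifold form an integral domain. A decreasing sequence of prime ideals
in a polynomial ring stabilizes. Hence $\bigcap_n\mc I_n\neq0$, which proves the
claim.

\emph{The conservation law.} Let $j$ be the degree of a nonzero polynomial
vanishing on $\mc R(x_0)$. Give the polynomials of degree at most $j$ a
$G$-invariant inner product. For regular $x$, let $F(x)$ be the orthogonal
projection onto those which vanish on $\mc R(x)$, and put $F=0$ on the singular
set. Then $F$ is bounded and equivariant, and nonzero at regular points. It is
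Borel, since its graph over $\R^d_\reg$ is the $\sigma$-compact set
$\{(gy,g\cdot F(x_0))\colon g\in G,\ y\in N_{x_0}\cap\R^d_\reg\}$.

We have $F(x+v)=F(x)$ whenever $x$ and $x+v\in N_x$ are regular, and $G'$ fixes
every value of $F$. So $F$ is weakly conserved on $\Omega$. If it were almost
everywhere constant, a nonzero polynomial would vanish almost everywhere on
$\Omega$, because $x\in\mc R(x)$. Lemma~\ref{lem:reg} therefore yields a
nonconstant conservation law.\qed

\section{Proof of the main result}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

Normalize $\min f=0$ and write $D=D_G(f)$. Fix $T_0,\delta>0$ and let
$T\leqslant T_0$. The constants below may depend on $T_0$ and $\delta$, but not
on $T$. We have $ce^{-\delta/T}\leqslant Z_T\leqslant C$.

\emph{Reduction to a ball.} Proposition~\ref{prop:measure}(iii) with
$\xi=u^2e^{-f/T}x$ gives
$$
\int u^2\big(\langle\nabla f,x\rangle-kT\big)\,d\mu_T
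=2T\int u\,\langle P\nabla u,x\rangle\,d\mu_T .
$$
By Assumption~\ref{assum} and Young's inequality,
$$
\int\Big(\frac a2|x|^2-b-kT\Big)u^2\,d\mu_T\leqslant
\frac{2T^2}{a}\int|P\nabla u|^2\,d\mu_T .
$$
By cutoff this extends from $C_c^\infty$ to $C_c^\infty+\R$. So for a large
closed ball $K$, independent of $T$,
$$
\int u^2\,d\mu_T\leqslant C\int_Ku^2\,d\mu_T+C\int|P\nabla u|^2\,d\mu_T .
$$
Taking $u=1$ gives $\mu_T(K)\geqslant c$. Subtracting from $u$ its average over
$K$, we obtain
\begin{equation}\label{eqn:ball}
\Var_{\mu_T}(u)\leqslant C\iint_{K\times K}|u(x)-u(y)|^2\,d\mu_Td\mu_T
+C\int|P\nabla u|^2\,d\mu_T .
\end{equation}

\emph{Lower bound on the gap.} Cover $K$ by finitely many closed balls $K_i$,
with centers $x_i$, on which $|f-f(x_i)|\leqslant\delta$. Fix $i,j$ and put
$h=D+f(x_i)+f(x_j)+2\delta$. The component $\Omega$ of $\{f<h\}$ containing $x_i$
is a domain. For every $g\in G$ we have $H(x_i,gx_j)<h$, so the class of $x_i$ in
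$\Omega$ contains the whole orbit of $x_j$. Every class meets this orbit by
Lemma~\ref{lem:inv}, so $\Omega$ satisfies (a). It also contains $K_i\cup K_j$.
Theorem~\ref{thm:local} gives
\begin{align*}
\iint_{K_i\times K_j}|u(x)-u(y)|^2\,d\mu_Td\mu_T
&\leqslant CZ_T^{-2}e^{-(f(x_i)+f(x_j)-2\delta)/T}\int_\Omega|P\nabla u|^2\,d\nu\\
&\leqslant CZ_T^{-1}e^{(D+4\delta)/T}\int|P\nabla u|^2\,d\mu_T .
\end{align*}
Summing over $i,j$ and using~\eqref{eqn:ball}, we find
$\lambda_T\geqslant cTe^{-(D+5\delta)/T}$. Since $T_0$ and $\delta$ are
arbitrary, $\lambda_T>0$ for all $T$, and
$\limsup_{T\to0}T\log(1/\lambda_T)\leqslant D$.

\emph{Upper bound on the gap.} If $u$ is continuous and $u(x)\neq u(y)$, then
integrating over small balls around $x$ and $y$ gives
\begin{equation}\label{eqn:var}
\Var_{\mu_T}(u)\geqslant cZ_T^{-2}e^{-(f(x)+f(y)+2\delta)/T}.
\end{equation}
If $D=0$, apply this to a linear function and two points near a minimizer. It
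gives $\lambda_T\leqslant Ce^{4\delta/T}$, which suffices.

If $D>0$, take $3\delta<D$. Choose $x,y$ such that $h:=H(x,y)$ exceeds
$f(x)+f(y)+D-\delta$. Then $f(x),f(y)<h-2\delta$, and no horizontal path joins
$x$ to $y$ in $\{f<h\}$. We claim that, after moving $y$ along its orbit, there
is a locally Lipschitz function $F$ on $\{f<h\}$ with $P\nabla F=0$ almost
everywhere and $F(x)\neq F(y)$. If $x$ and $y$ lie in different components, take
the indicator of one of them. Otherwise Theorem~\ref{thm:local} gives a
nonconstant real conservation law on their common component, which we extend by
zero. By Lemma~\ref{lem:inv} it is nonconstant on $\mc O_y$, which proves the
claim.

Let $\psi$ be a smooth cutoff, equal to $1$ below $h-2\delta$ and to $0$ above
$h-\delta$. The function $u=\psi(f)F$ is Lipschitz with compact support, and
$\mc E(u,u)\leqslant CZ_T^{-1}e^{-(h-2\delta)/T}$. With~\eqref{eqn:var}, this
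gives $\lambda_T\leqslant Ce^{-(D-5\delta)/T}$. Letting $T\to0$ and then
$\delta\to0$ completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:conv}}

The $\chi^2$ bound is the spectral theorem. Convergence in total variation
follows by approximating the initial density in $L^1(\mu_T)$ by bounded
densities.

For (ii), let $\mc C=-\sum_l\langle E_lx,\nabla\rangle^2$. The semigroup commutes
with $G$, and hence with $\mc C$. On $\R^d_\reg$ the operator $\mc C-L$ is
elliptic with smooth coefficients. Let $u$ be either in $C_c^\infty(\R^d)$, or
bounded and invariant, in which case $\mc Cu=0$. Put $u_0=u-\int u\,d\mu_T$. For
compact $K\subset\R^d_\reg$ and $t\geqslant t_0>0$, interior elliptic estimates,
Sobolev embedding and the spectral theorem give
\begin{equation}\label{eqn:pointwise}
\sup_K|e^{tL}u_0|\leqslant C\sum_{i+j\leqslant d}\|L^ie^{tL}\mc C^ju_0\|_{L^2(\mu_T)}
\leqslant C_{K,t_0}\,e^{-\lambda_Tt}\sum_{j\leqslant d}\|\mc C^ju\|_{L^2(\mu_T)} .
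\end{equation}

The approximating solutions are tight, because the coefficients are locally
bounded and $L|x|^2\leqslant C$. Let $\Prob_x$ be a limit point, and let
$O_\eps$ be the open $\eps$-neighborhood of $\R^d_\sing$. By the portmanteau
theorem and~\eqref{eqn:pointwise},
$\Prob_x(X_t\in O_\eps)\leqslant C_t\,\mu_T(O_\eps)^{1/2}$ for each $t>0$. Letting
$\eps\to0$ shows that the limit spends zero time in $\R^d_\sing$. For
$u\in C_c^\infty$, the function $Lu$ is bounded, and continuous off $\R^d_\sing$.
So the martingale problem passes to the limit, and $\Prob_x$ is a weak solution.
The bound on $\E u(X_t)$ follows from~\eqref{eqn:pointwise}.\qed

\section{Proofs for wall-free and polar actions}

\begin{proof}[Proof of Theorem~\ref{thm:wallfree}]
\emph{A volume bound.} By semialgebraic choice, $\R^d_\sing=G\mc S$ for a
semialgebraic set $\mc S$ of dimension at most $k-2$. A bounded part of $\mc S$
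is covered by $C\eps^{2-k}$ balls of radius $\eps$~\cite[Chapter 5]{YC}, and we
may center these balls at principal points. By
Proposition~\ref{prop:measure}(i), the $2\eps$-neighborhood of a principal orbit
has $\nu$-measure at most $C\eps^k$. With $O_\eps$ as above, it follows that
\begin{equation}\label{eqn:tube}
\nu(O_\eps\cap B(0,R))\leqslant C_R\,\eps^2,\qquad0<\eps<1 .
\end{equation}

\emph{Equality of the depths.} Let $R\geqslant1$. If a segment with
$|x|,|v|\leqslant R$ meets $\R^d_\sing$, then $x+tv\in O_\eps$ for a set of
$t\in[0,1]$ of measure at least $\eps/R$. By
Proposition~\ref{prop:measure}(ii) and~\eqref{eqn:tube}, such segments have
measure at most $C_R\eps$. So almost every horizontal line avoids the singular
set.

Suppose some domain carries a defect field $q$. By Lemma~\ref{lem:reg} we may
take $q$ to be a conservation law, and then $\h_y\subset\ker q(y)$ at all regular
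$y$ in the domain. Choose a regular $x$ with $q(x)\neq0$, such that $x+\R v$
avoids the singular set for almost every $v\in N_x$. Choose a nonzero linear form
$\ell$ vanishing on $\ker q(x)$. Along each such line, $\g_{x+tv}=\g_x$ for all
$t$, and $q(x+tv)=q(x)$ for small $t$. Lemma~\ref{lem:focus} gives
$|\ell(A)|\leqslant2|w||A(x+v)|$. Letting $v\to-x$ yields $\ell=0$, a
contradiction.

By Lemma~\ref{lem:defect}, every domain satisfies (a). Applying this to the
components of the sets $\{f<h\}$ shows that $H$ is the ordinary communication
height. Hence $D_G(f)=D(f)$.

\emph{The singular set is not reached.} This is a standard capacity argument. Let
$\psi_\eps$ equal $1$ on $O_{\eps^2}$, vanish off $O_\eps$, and be affine in
$\log\dist(\cdot,\R^d_\sing)$ in between. Summing~\eqref{eqn:tube} over dyadic
shells gives $\int_{B(0,R)}|\nabla\psi_\eps|^2d\nu\leqslant C_R/|\log\eps|$. So
$\R^d_\sing$ has capacity zero, and the reversible solution avoids it from almost
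every starting point~\cite[Theorem 4.2.1]{FOT}.

Let $u_\eps(y)$ be the probability, starting from $y$, of visiting $O_\eps$ by
time $s$. It is invariant as an element of $L^2(\mu_T)$, and tends to zero there.
Visiting $O_\eps$ during $[t,t+s]$ is an open event, so
by~\eqref{eqn:pointwise} its $\Prob_x$-probability is at most
$C_t\|u_\eps\|_{L^2(\mu_T)}$. As $t,s>0$ are arbitrary, $\Prob_x$-almost every
path stays in $\R^d_\reg$. The coefficients of~\eqref{eqn:sde} are smooth there,
so the unique local strong solution is global and has law $\Prob_x$. Uniqueness
of the stationary distribution follows from Corollary~\ref{cor:conv}(ii) and
dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polar}]
The gap depends only on the orbits. By Dadok's theorem~\cite{Dadok}, we may
therefore assume that $G$ acts by the isotropy representation of a symmetric
space, plus a trivial summand. The restricted root
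decomposition~\cite[Chapter VII]{Helgason} gives an invariant inner product on
$\g$ and an orthonormal basis $(E_l)$ with the following property. Each $E_l$
annihilates a hyperplane $\Sigma_l\subset\Sigma$, and the reflection of $\Sigma$
in $\Sigma_l$ is induced by an element of $G$.

Let $\pi\propto e^{-f/T}dy$ be the Gibbs measure on $\Sigma$. We have
$N_y=\Sigma$ at regular $y\in\Sigma$, and each principal orbit meets $\Sigma$ in
the same finite number of points. So the area formula shows that invariant
functions have the same integral under $\mu_T$ and $\pi$. The Poincar\'e
inequality with constant $\lambda_T^\Sigma$ thus holds for invariant functions.

Let $u$ be smooth, compactly supported, and of nontrivial type $\rho$.
By~\eqref{eqn:stab}, the map $\rho(E_l)u$ vanishes on $\Sigma_l$. Restrict it to
either side of $\Sigma_l$ and extend it by odd reflection. The extension is
Lipschitz, and has mean zero because $\pi$ is symmetric. Applying the Poincar\'e
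inequality of $\pi$ to both extensions and adding,
$$
\lambda_T^\Sigma\int_\Sigma|\rho(E_l)u|^2\,d\pi\leqslant
T\int_\Sigma|\rho(E_l)\nabla_\Sigma u|^2\,d\pi .
$$
Sum over $l$ and divide by $c_\rho^2$, using~\eqref{eqn:casimir}. Since $|u|^2$
and $|P\nabla u|^2$ are invariant, we get
$\lambda_T^\Sigma\int|u|^2d\mu_T\leqslant T\int|P\nabla u|^2d\mu_T$.
Now~\eqref{eqn:PW} gives $\lambda_T\geqslant\lambda_T^\Sigma$.

In the strongly convex case $\lambda_T^\Sigma\geqslant\kappa$ by the
Brascamp--Lieb inequality. For $f=\kappa|x|^2/2$, linear functions are
eigenfunctions of $-L$ with eigenvalue $\kappa$.
\end{proof}

\section{Proofs for examples}\label{app:examples}

\subsection{Radial symmetries and conjugation}

For $f=(|x|^2-1)^2$ all sublevel sets are connected, so $D(f)=0$. Travelling
through the origin gives $H(x,y)\leqslant\max\{1,f(x),f(y)\}$, and $H(x,y)=1$ for
distinct unit vectors. Hence $D_G(f)=1$.

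Conjugation is polar, with the diagonal matrices as a section, and the measure
$\pi$ on this section is a product. By tensorization, $\lambda_T^\Sigma$ is the
one-dimensional gap. For $\psi\in C_c^\infty(\R)$, the function $\tr\psi(X)$ has
the same Rayleigh quotient as $\psi$. So equality holds in
Theorem~\ref{thm:polar}.

\subsection{Bures--Wasserstein}

\emph{The case $r\leqslant n$.} The matrix $XX^\top$ determines the orbit of $X$
up to finitely many choices, and positive semidefinite matrices of rank $j$ form
a set of dimension $nj-\binom j2$. A matrix $X$ of rank $j$ has stabilizer
$SO(r-j)$, so it is singular exactly when $j\leqslant r-2$. The singular orbits,
if there are any, have codimension $2(n-r)+3\geqslant3$ in the orbit space.

\emph{The case $r>n$.} Now $XX^\top$ determines the orbit. The matrices of rank
$n-1$ are singular and form a wall. Each set $\{f<h\}$ is connected, since its
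quotient by the connected group $G$ is a convex set of matrices. So $D(f)=0$.

Put $h_*=\sigma^2/4$, the minimum of $f$ over matrices of rank less than $n$. At
a matrix of rank $n$, the horizontal space is $\{SX\colon S=S^\top\}$. Thus
horizontal paths in $\{f<h_*\}$ preserve the row space. Minimizers with different
row spaces then show that $D_G(f)\geqslant h_*$.

For $h>h_*$, the domain $\{f<h\}$ contains a matrix $X'$ of rank $n-1$. Choose
unit vectors $y,z$ with $y^\top X'=0$ and $X'z=0$. For small $\eps>0$, the matrix
$X=X'+\eps yz^\top$ has rank $n$ and lies in the class of $X'$. The stabilizer of
this class contains $G_{X'}=SO(\ker X')$. Symmetric matrices generate
$\mathfrak{gl}_n$ as a Lie algebra, so by Chow's theorem it also contains the
rotations of the row space of $X$. These two subspaces span $\R^r$ and share the
vector $z$, so their rotations generate $SO(r)$. By Lemma~\ref{lem:inv},
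$\{f<h\}$ is a single class. Hence $H(X_1,X_2)\leqslant\max\{h_*,f(X_1),f(X_2)\}$
for all $X_1,X_2$, and $D_G(f)=h_*$.

\emph{A Gaussian gap below one.} Take $n=2$, $r\geqslant3$, $T=1$ and
$f=|X|^2/2$. In terms of the singular values,
$\vol\mc O_X\propto(\sigma_1^2+\sigma_2^2)^{1/2}(\sigma_1\sigma_2)^{r-2}$, and
Lebesgue measure has density proportional to
$|\sigma_1^2-\sigma_2^2|(\sigma_1\sigma_2)^{r-2}$. So the law of
$(\sigma_1,\sigma_2)$ under $\mu_1$ does not depend on $r$, and $\E|X|^2=3$.

The matrix-valued map $u(X)=(X^\top X)^{1/2}$ is Lipschitz~\cite{AY}. Its mean is
a multiple of the identity, so $|\E u|^2=(\E\tr u)^2/r\leqslant6/r$ and
$\E|u-\E u|^2\geqslant3-6/r$. At a diagonal $X$, an orthonormal basis of $N_X$
consists of the two diagonal matrix units and
$(e_1e_2^\top+e_2e_1^\top)X/|X|$. Differentiating in these directions gives
$$
|P\nabla u|^2=2+
\frac{8\sigma_1^2\sigma_2^2}{(\sigma_1^2+\sigma_2^2)(\sigma_1+\sigma_2)^2},
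$$
which is less than $3$ unless $\sigma_1=\sigma_2$. Thus
$\E|P\nabla u|^2=3-\delta$, with $\delta>0$ independent of $r$. It follows that
$\lambda_1\leqslant(3-\delta)/(3-6/r)<1$ for large $r$.

\end{document}
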